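# A Characterization of Elicitability for Imprecise Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Which features of a set of distributions can be learned by minimizing a worst-case expected loss? For a single distribution this is the question of property elicitation, which has classical answers for real-valued and for finite properties. Bailie and Derr (2025) posed it for the sets of distributions that occur in distributionally robust and multi-distribution learning. They found necessary conditions and asked whether these suffice. We show that they do not, and we supply what is missing on finite outcome spaces. The main new ingredient is a separation condition. With it we obtain necessary and sufficient conditions for all continuous, nowhere locally constant properties, with reports of any dimension, and for all finite properties whose ties can be broken. For real-valued properties we give the loss in closed form. For regular vector-valued properties the only further obstruction is a cycle in a pairwise relation, and the loss is unique up to scale and shift. One consequence is that an upper conditional probability cannot be recovered from the unique minimizer of any worst-case risk, whatever the post-processing.

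## 1 Introduction

A method that minimizes an expected loss can only learn *elicitable* properties of the data distribution, such as its mean or its mode. These are well understood. A continuous, nowhere locally constant, real-valued property is elicitable exactly when its level sets are convex (Lambert et al., 2008; Steinwart et al., 2014). A finite property is elicitable exactly when its level sets form a power diagram (Lambert and Shoham, 2009).

Distributionally robust optimization (Sagawa et al., 2020) and multi-distribution learning (Haghtalab et al., 2022) replace the expectation by a maximum of expectations. What is learned is then a property of a *set* of distributions, also called an imprecise probability or credal set. Bailie and Derr (2025) began the study of such properties. They derived necessary conditions on the level sets, and a sufficient condition which presupposes that a suitable loss is already at hand. They single out the gap as a central open question, which has two parts.

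**Q1.** Are the level set conditions sufficient?

**Q2.** If not, which conditions on the property alone are necessary and sufficient?

A short example answers Q1 in the negative, and most of this paper concerns Q2. An elicitable property follows the distribution of maximum generalized entropy in the set. Its values on two-element sets therefore reveal, for each report, the direction in which the expected loss of that report grows. Our separation condition guarantees that such directions exist. It then remains to decide whether they can be scaled into a single loss. The answer depends on the space of reports.

| Property | Needed beyond level sets and separation | Result |
|---|---|---|
| continuous, real-valued | a finite integral, automatic in the nondegenerate case | Proposition 3.1 |
| continuous, regular, any dimension | no cycles | Proposition 4.2 |
| continuous, any dimension | no approximate cycles of mixtures | Proposition 4.4 |
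| finite, with breakable ties | nothing | Proposition 5.1 |

### 1.1 Credal Sets and Their Properties

Let $\Omega$ be a finite set of outcomes. Let $\Delta$ be a convex set of distributions on $\Omega$ that is open in its affine hull, for instance all distributions of full support. We identify the affine hull with Euclidean $\mathbb R^n$, $n\ge1$. A *credal set* is a nonempty compact subset of $\Delta$. The space $\mathcal K$ of credal sets carries the Hausdorff metric. We write $\operatorname{co}P$ for the convex hull and $\lambda P+(1-\lambda)Q$ for the elementwise mixture.

The affine functions on $\Delta$ are exactly the expectations of functions on $\Omega$. A *loss* with report space $\Theta$ is therefore a family $(\ell_\theta)_{\theta\in\Theta}$ of affine functions, where $\ell_\theta(p)$ is the expected loss of the report $\theta$ under $p$. We assume nothing about the dependence of $\ell_\theta$ on $\theta$.

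**Definition 1.1** (Bailie and Derr, 2025). A *property* is a map $f$ from $\mathcal K$ onto $\Theta$. A loss *elicits* $f$ if, for every $P\in\mathcal K$, the report $f(P)$ is the unique minimizer of
$$\theta\mapsto\max_{p\in P}\ell_\theta(p).$$

Set-valued properties appear in Section 5. We write $\gamma(p)=f(\{p\})$ for the precise restriction of $f$, and $\Gamma_\theta=\{p:\gamma(p)=\theta\}$ for its level sets. A loss *elicits $\gamma$* if Definition 1.1 holds for singletons. In Sections 2 to 4 we make the assumptions that are customary in the precise theory.

**Assumption 1.2.** The space $\Theta$ is metric, $f$ is continuous, and no $\Gamma_\theta$ has an interior point.

## 2 Level Sets and Separation

Bailie and Derr (2025, Proposition 1) show that if $f$ is elicitable, then so is $\gamma$, and the following hold.

**C1.** $f(\operatorname{co}P)=f(P)$.

**C2.** If $f(P)=f(Q)=\theta$, then $f(\lambda P+(1-\lambda)Q)=\theta$ for all $\lambda\in[0,1]$.

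**C3.** If $f(P)=f(Q)=\theta$, then $f(P\cup Q)=\theta$.

**Example 2.1** (The midpoint). Take a random variable $Y$ whose mean is not constant on $\Delta$. Let $f(P)$ be the midpoint of the lower and upper expectation of $Y$. Then $\gamma$ is the mean, which is elicitable. Conditions C1 and C2 are immediate, and C3 holds because intervals with a common midpoint are nested. We will see in a moment that $f$ is not elicitable.

### 2.1 Overruling and Maximum Entropy

**Definition 2.2.** We say that $q$ *moves* $p$ if $f(\{p,q\})\ne\gamma(p)$. We say that $p$ *overrules* $q$, written $p\succ q$, if $f(\{p,q\})=\gamma(p)\neq\gamma(q)$. Put
$$M_p=\{q: q\text{ moves }p\},\qquad O_p=\{q:p\succ q\}.$$

By definition, two distributions never overrule each other. The first part of the next statement is the maximum entropy principle of Grünwald and Dawid (2004), in the form with unique Bayes actions that Fröhlich and Williamson (2024, Section 2.2) use for finite action spaces. We prove a version that needs no regularity of the loss.

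**Proposition 2.3** (Maximum entropy). *Let $\ell$ elicit $f$, and put $H(p)=\min_\theta\ell_\theta(p)$. Assumption 1.2 is not needed here.*

1. *If $p^*$ maximizes $H$ on $\operatorname{co}P$, then $f(P)=\gamma(p^*)$.*
2. *Let $\theta=\gamma(p)$. If $q\in M_p$, then $\ell_\theta(q)>\ell_\theta(p)$. If $q\in O_p$, then $\ell_\theta(q)\le\ell_\theta(p)$ and $H(q)<H(p)$.*

See Appendix A.1 for the proof. The second part yields a new necessary condition.

**C4 (Separation).** For every $p$, the sets $\operatorname{co}(\{p\}\cup O_p)$ and $\operatorname{co}M_p$ are disjoint.

The midpoint violates C4. Every $q$ with a different mean moves $p$, so $p\in\operatorname{co}M_p$. This answers Q1.

### 2.2 Normals

Separation lets us read the direction of each loss function off the property.

**Proposition 2.4** (Normals). *Suppose that C1–C4 hold. Then every $\Gamma_\theta$ is nonempty, and the following statements hold.*

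1. *For each $\theta$ there is a unique vector $u_\theta$, of length one or zero, such that*
$$p\succ q\iff\langle u_\theta,q-p\rangle\le0\qquad\text{for all }p\in\Gamma_\theta,\ q\in\Delta\setminus\Gamma_\theta.\tag{1}$$
2. *At most one report has $u_\theta=0$. We call it the top report. Away from its level set, $p\mapsto u_{\gamma(p)}$ is continuous.*
3. *If $\ell$ elicits $\gamma$ and every $\nabla\ell_\theta$ is a nonnegative multiple of $u_\theta$, then $\ell$ elicits $f$. If $\ell$ elicits $f$, then every $\nabla\ell_\theta$ is a positive multiple of $u_\theta$.*

Appendix A.2 has the proof.

**Definition 2.5.** A report $\theta$ is *flat* if all $p\in\Gamma_\theta$ overrule the same distributions.

The complement of $\Gamma_\theta$ is dense. So by (1), flatness means that $\langle u_\theta,\cdot\rangle$ is constant on $\Gamma_\theta$. For an elicitable property, it means that all distributions with report $\theta$ have the same Bayes risk. Under the squared loss, for example, a report is not flat as soon as two distributions with that mean have different variances.

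## 3 Real-Valued Properties

Let $\Theta\subseteq\mathbb R$ and suppose that C1–C4 hold. As in the precise theory, $\Theta$ is an open interval and each $\Gamma_\theta$ is the intersection of $\Delta$ with a hyperplane (Lemma A.1). Let $V_\theta$ be the affine function with unit gradient $v_\theta$ that has the same sign as $\gamma-\theta$. For every report other than the top one, put
$$w_\theta=v_\theta-\langle v_\theta,u_\theta\rangle u_\theta,\qquad s_\theta=|w_\theta|.$$
Thus $s_\theta$ is the sine of the angle between $u_\theta$ and $v_\theta$, and it vanishes exactly when $\theta$ is flat.

**C5 (Finite turning).** On every compact interval $J\subset\Theta$ that omits the top report, $\theta\mapsto u_\theta$ has bounded variation and
$$\int_J\frac{|du_\theta|}{s_\theta}<\infty.$$
Here $|du|$ is the variation measure and $1/0=\infty$.

**Proposition 3.1** (Real-valued characterization). *A real-valued property is elicitable if and only if it satisfies C1–C5. If no report is flat, then C5 follows from C1–C4.*

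We prove this in Appendix A.3 by constructing the loss. Let $\tau$ be the measure that equals $|du|/s$ on the reports that are not flat, and Lebesgue measure on the flat ones. If there is no top report, then for any $\theta_0$ the loss
$$\ell_\theta(p)=\langle u_{\theta_0},p\rangle-\int_{\theta_0}^{\theta}V_t(p)\,r_t\,\tau(dt),\qquad r_\theta=\exp\Big(-\int_{\theta_0}^{\theta}\langle u_t,v_t\rangle\,\tau(dt)\Big)\tag{2}$$
elicits $f$. If there is a top report, the formula is used on each side of it.

In the precise theory, any positive weight may multiply $V_t$ in this integral (Osband, 1985). Here the property dictates the weight wherever it is not flat.

## 4 Vector-Valued Properties

We now allow any report space. For precise properties, convexity of the level sets no longer suffices in this generality (Frongillo and Kash, 2015). For properties of credal sets, the remaining obstruction can be identified exactly.

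### 4.1 Cycles

**Definition 4.1.** A property is *regular* if no report is flat and, for some $d\ge1$, every nonempty $\Gamma_\theta$ is the intersection of $\Delta$ with a $d$-dimensional affine subspace.

The second requirement is the usual identifiability assumption: each level set is cut out by $n-d$ independent moment conditions.

**C6 (Acyclicity).** There is no cycle $p_0\succ p_1\succ\dots\succ p_m=p_0$.

**Proposition 4.2** (Regular characterization). *A regular property is elicitable if and only if it satisfies C1–C4 and C6. Any two losses that elicit it satisfy $\ell'_\theta=a\ell_\theta+b$, with constants $a>0$ and $b$ that do not depend on $\theta$.*

The proof, in Appendix A.5, assumes no differentiability. Note that C6 is purely ordinal, yet it produces a concave entropy that is affine on all level sets at once. The next example shows that cycles of every length must be considered.

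**Example 4.3** (Long cycles). Let $n=3$ and write $p=(x,h)\in\mathbb R^2\times\mathbb R$. Let $A$ be the rotation of the plane by an angle $\beta\in(0,\pi/2)$. Put $f(P)=\theta$ if the linear function $h-\langle A\theta,x\rangle$ attains its maximum over $\operatorname{co}P$ at a point with $x=\theta$. Such a $\theta$ exists, because a continuous variational inequality on a compact convex set has a solution.

Consider a closed sequence of $m$ points $(\theta_i,h_i)$ that satisfy
$$h_{i+1}-h_i\le\langle A\theta_i,\theta_{i+1}-\theta_i\rangle.\tag{3}$$
Identify the plane with $\mathbb C$, and let $c_k$ be the discrete Fourier coefficients of $(\theta_i)$. Summing (3) gives
$$0\ \ge\ \sum_i\langle A\theta_i,\theta_i-\theta_{i+1}\rangle=m\sum_{k=1}^{m-1}|c_k|^2\Big(\cos\beta-\cos\big(\tfrac{2\pi k}{m}-\beta\big)\Big).$$
If $m<\pi/\beta$, every bracket is positive, so all $\theta_i$ coincide. The case $m=2$ shows that $f$ is single-valued. It is continuous because it is locally bounded with a closed graph.

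Conditions C1–C3 follow from the definition. For distinct reports, (3) says exactly that $p_i\succ p_{i+1}$. Hence C4 holds, $f$ is regular, and no cycle is shorter than $\pi/\beta$. For $m\ge\pi/\beta$, the bracket with $k=1$ is nonpositive. A small regular $m$-gon, with heights that give equality in all but the last instance of (3), is then a cycle. So $f$ is not elicitable, although $\gamma$ is just a pair of means.

### 4.2 Dropping Regularity

Regularity excludes, among others, properties with $\gamma(p)=p$. Such a property might select the best element of $\operatorname{co}P$ under a smooth, strictly convex preference. Elicitability then asks whether a strictly concave function has the same maximizers, a version of the classical concavifiability problem (de Finetti, 1949; Kannai, 1977). Our general condition is accordingly less explicit.

For $p,q\in\Delta$ put $\mu_{pq}=\delta_{(p+q)/2}-\tfrac12\delta_p-\tfrac12\delta_q$. Let $\mathcal G$ be the convex cone generated by the following signed measures:

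- $\mu_{pq}$ for all $p,q$;
- $-\mu_{pq}$ whenever $\gamma(p)=\gamma(q)$;
- $\delta_p-\delta_q$ whenever $p\succ q$.

These encode three moves that cannot raise the entropy: splitting a distribution, merging two with the same report, and passing to an overruled one. Give the finitely supported signed measures the weak topology induced by the continuous functions on $\Delta$.

**C7.** If $\gamma(p)\ne\gamma(q)$, then $-\mu_{pq}$ is not in the closure of $\mathcal G$.

That is, a split between different reports cannot be undone, even approximately.

**Proposition 4.4** (General characterization). *A property is elicitable if and only if it satisfies C1–C4 and C7.*

See Appendix A.6.

## 5 Finite Properties

With finitely many reports, ties are unavoidable. We therefore drop Assumption 1.2 and let $f(P)$ be a nonempty subset of a finite set $\Theta$. A loss elicits $f$ if $f(P)$ is always the set of minimizers in Definition 1.1. We assume that every level set $L_\theta=\{P:\theta\in f(P)\}$ is nonempty.

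We say that $f$ has *breakable ties* if, whenever $\theta\in f(P)$, some credal set $Q\supseteq P$ has $f(Q)=\{\theta\}$. This holds for every loss whose gradients are nonzero and point in distinct directions. Indeed, for each competitor tied with $\theta$, take its worst distribution in $P$ and add a nearby one that raises its loss and lowers that of $\theta$. The zero-one loss on a finite class of distinct classifiers, with $\Delta$ the open simplex, is an example.

The conditions now take the following form.

**F1.** Every $L_\theta$ is closed.

**F2.** If $f(P)\cap f(Q)\neq\emptyset$ and $0<\lambda<1$, then $f(\lambda P+(1-\lambda)Q)=f(P)\cap f(Q)$.

**F3 (Separation).** For every $\theta$, the origin is not in the convex hull of
$$E_\theta=\{q-p:\ P\in L_\theta,\ p\in P,\ q\in\Delta,\ P\cup\{q\}\notin L_\theta\}.$$

**Proposition 5.1** (Finite characterization). *A finite property with breakable ties is elicitable if and only if it satisfies F1–F3.*

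Appendix A.7 has the proof. No global condition, such as being a power diagram or having no cycles, is needed. Separation cannot be omitted. If the midpoint of Example 2.1 is rounded into three consecutive closed bins, the result has breakable ties and satisfies F1, F2 and the conditions of Bailie and Derr. Its middle bin violates F3.

## 6 Consequences for Robust Learning

The most natural robust version of a statistic is its largest value over the credal set. It is rarely elicitable, even with auxiliary reports.

**Proposition 6.1** (Worst-case statistics). *Let $\gamma:\Delta\to\mathbb R$ be continuous, with convex level sets that have no interior. For $f(P)=\max_{p\in P}\gamma(p)$, the following are equivalent.*

1. *$f$ is elicitable.*
2. *$f=\psi\circ F$ for some map $\psi$ and some single-valued elicitable $F$, with an arbitrary report space and no continuity requirement.*
3. *$\gamma$ is a strictly increasing function of one expectation.*

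On the open simplex, take $\gamma(p)=p(A\mid B)$ with $\emptyset\ne A\subsetneq B\subsetneq\Omega$. Its level hyperplanes are not parallel, so the third statement fails. Here $f$ is the upper conditional probability of the generalized Bayes rule (Walley, 1991). Fröhlich and Williamson (2024) show that this rule is calibrated but need not minimize the worst-case risk of a given decision problem. By Proposition 6.1, no other choice of loss with unique minimizers recovers it either.

There is also little room for surrogate losses.

**Proposition 6.2** (Surrogates). *Let $\ell$ elicit a property $f$ that satisfies Assumption 1.2. Let $\ell'$ elicit a single-valued $F$ with $f=\psi\circ F$. For every report $a$ such that $\ell_{\psi(a)}$ is not constant, $\ell'_a$ is an increasing affine transform of $\ell_{\psi(a)}$.*

Both proofs are in Appendix A.8.

## 7 Related Work

The question, Definition 1.1 and conditions C1–C3 are due to Bailie and Derr (2025). They also relate elicited properties to maximum entropy and give a converse for properties induced by a given Bayes pair. We are not aware of an earlier characterization in terms of the property alone. Eliciting the entire credal set is a different problem, studied by Seidenfeld et al. (2012), Fröhlich and Williamson (2024) and Singh et al. (2025).

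Several of our tools come from revealed preference theory. Condition C6 is the counterpart of the strong axiom of Houthakker (1950), and Peters and Wakker (1991) study that axiom for choice from convex sets. Its absence from Proposition 3.1 parallels the two-commodity theorem of Rose (1958). The fixed-point argument in Appendix A.2 follows Sonnenschein (1971). That straight level sets determine a cardinal scale resembles Gorman's (1961) theorem on linear Engel curves. The rotations in Example 4.3 are Asplund's (1970) examples of operators that are monotone but not cyclically monotone. The passage from local to global losses is in the spirit of Davis (1959), Saks and Yu (2005) and Archer and Kleinberg (2014). In our setting the loss functions are known only up to an unknown scale and shift for each report, and recovering these is the main task.

## 8 Discussion

A property of credal sets reveals much more about its loss than a precise property does. This makes a characterization possible in every dimension. It also removes the familiar freedom to exchange one consistent loss for another.

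Our results have limits. The outcome space is finite, as it is where Bailie and Derr pose their question, and the property must be defined on all compact subsets of an open convex model. We do not characterize finite properties with unbreakable ties, which arise for instance from an abstention option of constant cost. With infinitely many reports, we do not treat set-valued properties or those that violate Assumption 1.2.

## A Appendix

### A.1 Proof of Proposition 2.3

The function $H$ is finite and concave on the open set $\Delta$, hence continuous.

*Part 1.* Let $q\in P$ and $t\in(0,1)$. Put $x=(1-t)p^*+tq$ and $a=\gamma(x)$. Then
$$\ell_a(p^*)\ge H(p^*)\ge H(x)=\ell_a(x),$$
so $\ell_a(q)\le\ell_a(p^*)$. Moreover,
$$(1-t)\ell_a(p^*)=H(x)-t\ell_a(q)\le H(p^*)-tH(q).$$
Letting $t\to0$ shows that the minimal worst-case loss on $\{p^*,q\}$ is at most $H(p^*)$. This minimum is attained, and only the report $\gamma(p^*)$ has loss at most $H(p^*)$ at $p^*$. Therefore
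$$\ell_{\gamma(p^*)}(q)\le H(p^*)\qquad\text{for all }q\in P.\tag{4}$$
Every other report has loss greater than $H(p^*)$ at $p^*\in\operatorname{co}P$. Hence $f(P)=\gamma(p^*)$.

*Part 2.* If $\ell_\theta(q)\le\ell_\theta(p)$, then $\theta$ has worst-case loss $H(p)$ on $\{p,q\}$ and every other report has more. So $q\notin M_p$.

If $q\in O_p$, let $p^*$ maximize $H$ on $[p,q]$. Part 1 gives $\gamma(p^*)=\theta$, so $p^*\neq q$. By (4), the affine function $\ell_\theta$ attains its maximum on $[p,q]$ at $p^*$. Thus $H(q)<\ell_\theta(q)\le\ell_\theta(p)=H(p)$. ∎

### A.2 Proof of Proposition 2.4

By continuity and C2, each $\Gamma_\theta$ is convex and closed in $\Delta$, and each $M_p$ is open. By C3, the sets $\Gamma_{\gamma(p)}$, $O_p$ and $M_p$ partition $\Delta$.

**Anchors.** Call $p\in P$ an *anchor* of a convex credal set $P$ if $P\cap M_p=\emptyset$. For $q\in P$, the set $\{p\in P:q\notin M_p\}$ is compact. By C4, the sets belonging to $q_1,\dots,q_m$ cover $\operatorname{co}\{q_1,\dots,q_m\}$. The Knaster–Kuratowski–Mazurkiewicz lemma (Fan, 1961) states that a family of compact sets with this covering property has a common point. So an anchor $p$ exists.

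By C3, $f$ equals $\gamma(p)$ on every finite subset of $P$ that contains $p$. By continuity, $f(P)=\gamma(p)$. Together with C1, this shows that every $\Gamma_\theta$ is nonempty.

**The half-space at a point.** Fix $p$ and put $\theta=\gamma(p)$. If $M_p=\emptyset$, put $u(p)=0$. Otherwise, C4 gives a unit vector $u(p)$ and a number $c$ such that $\langle u(p),\cdot\rangle\le c$ on $\{p\}\cup O_p$ and $\langle u(p),\cdot\rangle>c$ on $M_p$. We claim that $c=\langle u(p),p\rangle$.

Suppose that $c$ is larger. For $b\in M_p$, let $y$ be the point of $[p,b]$ with $\langle u(p),y\rangle=c$. Assume that $y\notin\Gamma_\theta$. Then there are points $y_j\in(y,b]\setminus\Gamma_\theta$ converging to $y$, and these lie in $M_p$. An anchor $a_j$ of $[p,y_j]$ satisfies
$$f(\{p,a_j\})=\gamma(a_j)=f(\{p,y_j\})\neq\theta.$$
So $a_j\in M_p$, which forces $a_j\in(y,y_j]$. In the limit, $\gamma(y)=f(\{p,y\})$. This equals $\theta$ because $y\notin M_p$, a contradiction.

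Thus $y\in\Gamma_\theta$ for every $b\in M_p$. These points $y$ fill a relatively open subset of a hyperplane that misses $p$. The convex set $\Gamma_\theta$ then has an interior point, contrary to Assumption 1.2. This proves the claim, and with it (1) at the point $p$.

We record a consequence. Let $w$ have length one or zero.

> $(*)$ If $M_p$ contains no $q$ near $p$ with $\langle w,q-p\rangle\le0$, then $u(p)\in\{0,w\}$.

Otherwise the cone $\{z:\langle w,z\rangle\le0<\langle u(p),z\rangle\}$ would have an interior. Since $\Gamma_\theta$ has none, the cone would contain arbitrarily short vectors $z$ with $p+z\in M_p$. As $u(p)=0$ exactly when $M_p=\emptyset$, statement $(*)$ also gives uniqueness.

**Constancy on level sets.** Let $p,p'\in\Gamma_\theta$ and $m=\lambda p+(1-\lambda)p'$ with $0<\lambda<1$. If $q\notin M_p$, then C2 applied to $\{p,q\}$ and $\{p'\}$ gives $m+\lambda(q-p)\notin M_m$. By $(*)$ we get $u(m)\in\{0,u(p)\}$, and likewise $u(m)\in\{0,u(p')\}$.

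If $u(p)=0$, then $M_m=\emptyset$ for all such $m$, and continuity gives $M_{p'}=\emptyset$. So $u$ vanishes either everywhere on $\Gamma_\theta$ or nowhere on it. In the second case $u(p)=u(m)=u(p')$. This proves part 1.

**Part 2.** Two top reports would give two distributions that overrule each other. For continuity, let $p_j\to p$ outside the top level set, and let $u(p_j)\to w$. If $\langle w,q-p\rangle<0$, then $q\notin M_{p_j}$ for large $j$, so $q\notin M_p$. Since $M_p$ is open, the same holds if $\langle w,q-p\rangle=0$. Now $(*)$ gives $w=u(p)$.

**Part 3.** Let $\ell$ elicit $\gamma$ and have the stated gradients. By C1 it suffices to treat a convex $P$. Let $p$ be an anchor and $\theta=\gamma(p)=f(P)$. By (1), $\ell_\theta(q)\le\ell_\theta(p)$ for all $q\in P\setminus\Gamma_\theta$. So $\ell_\theta$ attains its maximum over $P$ at a point of $\Gamma_\theta$, where every other report has strictly larger loss. Hence $\ell$ elicits $f$.

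Conversely, if $\ell$ elicits $f$, then Proposition 2.3 shows that $\nabla\ell_\theta$ satisfies (1). Uniqueness finishes the proof. ∎

### A.3 Proof of Proposition 3.1

Conditions C1–C4 are necessary by Section 2, so we assume them throughout. The first part of the following lemma is standard (Lambert et al., 2008; Steinwart et al., 2014).

**Lemma A.1.** *The set $\Theta$ is an open interval, and the functions $V_\theta$ exist and are continuous in $\theta$. Moreover, let $\theta_j<\theta_j'$ both converge to $\theta\in\Theta$. If $D_j$ is affine with unit gradient, $D_j\le0$ on $\Gamma_{\theta_j}$ and $D_j\ge0$ on $\Gamma_{\theta'_j}$, then $D_j\to V_\theta$.*

*Proof.* On each segment, $\gamma$ is continuous with convex level sets, hence monotone. If $\gamma$ had a global extremum at $p$, it would be constant on one side of $p$ along every line, and its level set would have an interior. So $\Theta$ is an open interval.

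The sets $\{\gamma<\theta\}$ and $\{\gamma>\theta\}$ are nonempty, open and convex. Let $V_\theta$ separate them. Its zero set in $\Delta$ lies in $\Gamma_\theta$. The convex set $\Gamma_\theta$ contains no further point, since it has no interior.

A segment from a point of $\{\gamma<\theta_j\}$ to $\Gamma_{\theta_j'}$ crosses $\Gamma_{\theta_j}$. Hence $D_j\le0$ on $\{\gamma<\theta_j\}$, and similarly $D_j\ge0$ on $\{\gamma>\theta'_j\}$. For large $j$, the function $D_j$ thus has a zero on a fixed segment, so the sequence is bounded. Every limit has unit gradient and separates $\{\gamma<\theta\}$ from $\{\gamma>\theta\}$, so it equals $V_\theta$. The same argument with $D_j=V_{\theta_j}$ gives continuity. ∎

It follows that $\gamma$ is strictly monotone on every segment not contained in a level set. By Proposition 2.4, $u_\theta$ is therefore continuous in $\theta$ away from the top report.

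**Lemma A.2.** *Let $J$ be a compact interval, $g:J\to\mathbb R^n$, and $e$ a continuous field of unit vectors on $J$. Suppose that whenever $\theta_j<\theta'_j$ both converge to $\theta$, the vectors $g_{\theta_j}-g_{\theta_j'}$ are eventually nonzero and their directions converge to $e_\theta$. Then*
$$g_\theta-g_{\theta'}=|g_\theta-g_{\theta'}|\,(e_\theta+o(1))\tag{5}$$
*uniformly as $\theta'-\theta\downarrow0$, and $g$ has bounded variation. If $g$ is continuous, then $dg=-e\,|dg|$.*

*Proof.* Uniformity follows from compactness. On a short interval, every difference in (5) has inner product at least half its length with one fixed unit vector. These inner products telescope, which bounds the variation. For continuous $g$, sum (5) over partitions whose mesh tends to zero. ∎

**Necessity of C5.** Let $\ell$ elicit $f$, and write $g_\theta=\nabla\ell_\theta=r_\theta u_\theta$ on $J$.

We first bound $r$ from below. Choose a segment that $\gamma$ maps onto $J$. None of its points maximizes $H$ on $\Delta$, because a global maximizer has the top report by Proposition 2.3. So there are $q\in\Delta$ and $c>0$ with $H(q)\ge H(p)+c$ for all $p$ on the segment. Then
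$$r_{\gamma(p)}|q-p|\ge\ell_{\gamma(p)}(q)-\ell_{\gamma(p)}(p)\ge c,$$
so $r\ge r_{\min}>0$ on $J$.

For $\theta<\theta'$, the function $\ell_\theta-\ell_{\theta'}$ is negative on $\Gamma_\theta$ and positive on $\Gamma_{\theta'}$. By Lemmas A.1 and A.2, $g$ has bounded variation and satisfies (5) with $e=v$. Project (5) onto $u_\theta^\perp$. For nearby $\theta,\theta'$, the projection of $u_{\theta'}$ has length at least $|u_\theta-u_{\theta'}|/2$, so
$$|u_\theta-u_{\theta'}|\le\frac{2}{r_{\min}}\,|g_\theta-g_{\theta'}|\,(s_\theta+o(1)).$$
Summing over fine partitions of a closed subinterval $I$ gives
$$|du|(I)\le\frac{2}{r_{\min}}\,\big(\max_I s\big)\operatorname{Var}(g;I).$$
Taking Riemann–Stieltjes sums, we obtain $\int_J|du|/(s+\eta)\le2\operatorname{Var}(g;J)/r_{\min}$ for every $\eta>0$. Letting $\eta\downarrow0$ proves C5.

**How the normal turns.** Now assume only C1–C4. Let $\bar\theta$ be a report that is not flat, and let $\theta<\theta'$ both tend to $\bar\theta$.

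Choose $x,x'\in\Gamma_{\bar\theta}$ and $c$ with $\langle u_{\bar\theta},x\rangle<c<\langle u_{\bar\theta},x'\rangle$. Projecting $x$ and $x'$ onto $\{V_\theta=0\}$ shows that $\langle u_\theta,\cdot\rangle$ eventually takes the value $c$ on $\Gamma_\theta$. The same holds for $\theta'$. If $u_\theta=u_{\theta'}$, the two points found in this way would overrule each other. So $u_\theta\neq u_{\theta'}$ eventually.

Since no two distributions overrule each other, the convex set
$$\big\{\big(\langle u_\theta,q-p\rangle,\ \langle u_{\theta'},p-q\rangle\big):p\in\Gamma_\theta,\ q\in\Gamma_{\theta'}\big\}\subseteq\mathbb R^2$$
misses the closed negative quadrant. By separation, there are $a,b\ge0$ with $a+b=1$ such that $z=au_\theta-bu_{\theta'}$ satisfies $\langle z,q\rangle\ge\langle z,p\rangle$ for all these $p,q$. We have $z\ne0$, because $u_\theta$ and $u_{\theta'}$ are distinct unit vectors. Lemma A.1 gives $z/|z|\to v_{\bar\theta}$. Now
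$$2z=(a-b)(u_\theta+u_{\theta'})+(u_\theta-u_{\theta'})$$
is an orthogonal decomposition, and $u_\theta+u_{\theta'}\to2u_{\bar\theta}$. Therefore
$$\frac{u_\theta-u_{\theta'}}{2|z|}\longrightarrow w_{\bar\theta}\neq0.$$

The reports that are not flat form an open set. By Lemma A.2, on this set $u$ has locally bounded variation, $|du|$ has full support, and
$$du=-\frac{w}{s}\,|du|.\tag{6}$$
If no report is flat, then $s$ is continuous and positive, and C5 follows.

**Sufficiency.** Assume C5, and work on one component of $\Theta$ with the top report removed. The measure $\tau$ is locally finite, has no atoms and has full support. By C5, the flat reports are $|du|$-null, and $w$ vanishes on them. Together with (6), this gives $du=-w\,d\tau$ on the whole component. With $r$ as in (2), the product rule for continuous functions of bounded variation yields
$$d(ru)=-r\big(w+\langle u,v\rangle u\big)\,d\tau=-rv\,d\tau.$$
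So the loss (2) has gradient $r_\theta u_\theta$. The function $\theta\mapsto\ell_\theta(p)$ strictly decreases below $\gamma(p)$ and strictly increases above it. If there is no top report, Proposition 2.4(3) finishes the proof.

Suppose that $\theta^*$ is the top report, and define (2) on each side of it. Every $q\in\Gamma_{\theta^*}$ overrules every $p\in\Gamma_\theta$ with $\theta\ne\theta^*$, so $\langle u_\theta,q-p\rangle>0$. By Lemma A.1, $u_\theta\to v_{\theta^*}$ as $\theta\uparrow\theta^*$. Just left of $\theta^*$ we thus have $\langle u,v\rangle\ge\frac12$, so $r$ decreases and $r\,d\tau\le-2\,dr$.

Hence $\ell_\theta$ converges as $\theta\uparrow\theta^*$, and the limit has gradient $r_-v_{\theta^*}$ with $r_-\ge0$. After adding one constant to all losses on the left, the limit is $r_-V_{\theta^*}$. In the same way, we arrange that the limit from the right is $-r_+V_{\theta^*}$ with $r_+\ge0$. Put $\ell_{\theta^*}=0$.

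Both jumps of $\theta\mapsto\ell_\theta(p)$ at $\theta^*$ are nonnegative multiples of $-V_{\theta^*}(p)$. So this function still strictly decreases up to $\gamma(p)$ and strictly increases afterwards. Proposition 2.4(3) applies. ∎

### A.4 A Remark on Gluing

Let $G$ be the group of increasing affine maps of $\mathbb R$. We use the following standard argument twice. Suppose that each point $x$ of an open convex set carries a nonempty set $S_x$ of local solutions, on which $G$ acts simply transitively. Suppose also that the elements of $S_x$ continue uniquely and consistently to a neighborhood of $x$, compatibly with this action. Then the disjoint union of the $S_x$ is a covering space. A convex set is simply connected, so the covering has a continuous section. That is, the local solutions can be chosen to agree with one another everywhere.

### A.5 Proof of Proposition 4.2

Condition C6 is necessary, because $p\succ q$ implies $H(p)>H(q)$. Now assume C1–C4 and C6, and write $u(p)=u_{\gamma(p)}$.

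A *local loss* on an open convex $U\subseteq\Delta$ is a family $(\ell_p)_{p\in U}$ of affine functions such that, for all $p,q\in U$:

- $\nabla\ell_p$ is a positive multiple of $u(p)$;
- $\ell_p=\ell_q$ if $\gamma(p)=\gamma(q)$;
- $\ell_q(p)\ge\ell_p(p)$.

We construct a local loss near an arbitrary point $o$, show that it is unique up to $G$, and then glue.

**Step 1: Transfer maps.** Let $T(p)$ be the $d$-dimensional direction space of the level set through $p$. If $p_j\to p$ and $T(p_j)\to T'$, continuity of $\gamma$ gives $T'\subseteq T(p)$, and the dimensions force equality. So $T$ is continuous.

Since no report is flat, the projection of $u(p)$ onto $T(p)$ is nonzero. Rescale it to a vector $b(p)$ with $\langle u(p),b(p)\rangle=1$. Then $b$ is continuous. For a small $\varepsilon>0$, define
$$x_p(t)=p+\varepsilon t\,b(p),\qquad\lambda_p(x)=\varepsilon^{-1}\langle u(p),x-p\rangle,$$
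$$\alpha_{pq}(t)=\lambda_q(x_p(t))=\varepsilon^{-1}\langle u(q),p-q\rangle+t\,\langle u(q),b(p)\rangle.$$
Note that $\alpha_{pp}=\mathrm{id}$. For affine functions on $\mathbb R$, let $\|\cdot\|$ be the supremum norm on $[-1,1]$. Put $\eta=1/20$. Choose first $\varepsilon$ and then a closed ball $B$ around $o$ so that, for all $p,q\in B$ and $|t|\le1$,
$$x_p(t)\in\Delta\qquad\text{and}\qquad\|\alpha_{pq}-\mathrm{id}\|\le\eta.$$
By regularity, $\gamma(x_p(t))=\gamma(p)$.

**Step 2: The cycle inequality.** Let $p_0,\dots,p_m=p_0$ lie in $B$, and let $t_{i+1}=\alpha_{p_ip_{i+1}}(t_i)$. We claim that
$$|t_0|,\dots,|t_{m-1}|\le1\quad\Longrightarrow\quad t_m\ge t_0.\tag{7}$$

Write $x\trianglerighteq y$ if $\langle u(x),y-x\rangle\le0$, and put $y_i=x_{p_i}(t_i)$ for $i<m$. Then $y_{i+1}\trianglerighteq y_i$ for $i\le m-2$. If $t_m<t_0$, then also $y_0\trianglerighteq y_{m-1}$, with strict inequality.

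Such a cycle cannot lie within one level set, where $\trianglerighteq$ compares the values of a single linear function. Whenever $x\trianglerighteq y\trianglerighteq z$ and $\gamma(x)=\gamma(y)$, we have $x\trianglerighteq z$ and may delete $y$. These deletions end in a cycle whose consecutive reports differ. By (1) it is a cycle of $\succ$, contrary to C6. This proves (7).

In particular, the affine function $\rho_{pq}=\alpha_{qp}\circ\alpha_{pq}-\mathrm{id}$ is nonnegative on $[-\frac12,\frac12]$, and so $\|\rho_{pq}\|\le3\rho_{pq}(0)$. We compute
$$\rho_{pq}(0)=\varepsilon^{-1}\big\langle u(p)-\langle u(p),b(q)\rangle u(q),\ q-p\big\rangle.$$
By uniform continuity of $u$ and $b$,
$$\|\rho_{pq}\|=o(|p-q|)\quad\text{uniformly on }B.\tag{8}$$

**Step 3: Chains.** Fix $p\in B$ and divide $[o,p]$ into $N$ equal parts, with endpoints $p_0=o,\dots,p_N=p$. Let $A_{ij}$ be the composition of the transfer maps along consecutive points from $p_i$ to $p_j$, in either direction. Let $\kappa_N$ be $2N$ times the largest $\|\rho\|$ over ordered pairs of neighboring points. By (8), $\kappa_N\to0$. We show by induction on $|i-j|$ that, once $\kappa_N\le\eta$,
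$$\|A_{ji}\circ A_{ij}-\mathrm{id}\|\le\kappa_N,\qquad|A_{ij}(t)-t|\le2\eta\quad\text{for }|t|\le\tfrac12.\tag{9}$$

By the induction hypothesis, all shorter chains satisfy $\|A-\mathrm{id}\|\le4\eta$. If $k'$ follows $k$ on the way from $i$ to $j$, then
$$A_{k'i}\circ A_{ik'}-A_{ki}\circ A_{ik}=\operatorname{slope}(A_{ki})\cdot(\rho_{p_kp_{k'}}\circ A_{ik}).$$
The right side has norm at most $(1+4\eta)^2\|\rho_{p_kp_{k'}}\|\le2\|\rho_{p_kp_{k'}}\|$. Telescoping gives the first bound in (9).

If $|t|\le\frac34$, all values along the chain from $i$ to $j$ stay within $5\eta$ of $t$, and hence in $[-1,1]$. Close the chain with $\alpha_{p_jp_i}$. Then (7) gives $A_{ij}(t)\ge t-\eta$. The same bound holds for $A_{ji}$.

If $|t|\le\frac12$, then $|A_{ij}(t)|\le\frac12+3\eta\le\frac34$. The bound for $A_{ji}$ now gives
$$A_{ij}(t)\le A_{ji}(A_{ij}(t))+\eta\le t+\kappa_N+\eta\le t+2\eta.$$
This completes the induction. Along a subsequence, $A_{N0}$ converges to some $\phi_p\in G$, and $A_{0N}$ converges to $\phi_p^{-1}$.

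**Step 4: A local loss.** For $p,q\in B$, go by a chain from $o$ to $p$, step directly to $q$, and return by a chain to $o$. By (9), a starting value in $[-\frac13,\frac13]$ keeps all values in $[-1,1]$. Apply (7) and pass to the limit in each chain. We get $\phi_q\circ\alpha_{pq}\circ\phi_p^{-1}\ge\mathrm{id}$ on $[-\frac13,\frac13]$, and thus
$$\phi_q(\alpha_{pq}(t))\ge\phi_p(t)\qquad\text{for }|t|\le\tfrac15.\tag{10}$$

Put $\ell_p=\phi_p\circ\lambda_p$. At $t=0$, inequality (10) reads $\ell_q(p)\ge\ell_p(p)$. If $\gamma(p)=\gamma(q)$, then $\lambda_q=\alpha_{pq}\circ\lambda_p$ and $\alpha_{qp}=\alpha_{pq}^{-1}$. Using (10) in both directions gives $\phi_q\circ\alpha_{pq}=\phi_p$ on an interval, so $\ell_q=\ell_p$. We have a local loss on the interior of $B$.

**Step 5: Uniqueness.** Let $\ell'$ be any local loss on a set $U\ni o$. Carry out the construction above with all points $x_p(t)$ in $U$, and write $\ell'_p=\phi_p'\circ\lambda_p$ with $\phi'_p\in G$. The defining inequality at $x_p(t)$ gives $\phi'_q\circ\alpha_{pq}\ge\phi'_p$ on $[-1,1]$.

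Composing along the chains and passing to the limit, we obtain, on $[-\frac12,\frac12]$,
$$\phi'_o\circ\phi_p\ge\phi'_p\qquad\text{and}\qquad\phi_p'\circ\phi_p^{-1}\ge\phi'_o.$$
Hence $\phi'_p=\phi'_o\circ\phi_p$, which means $\ell'_p=\phi'_o\circ\ell_p$ near $o$. So the element of $G$ that relates two local losses on $U$ at a point $p$ is locally constant in $p$, and therefore constant.

By Proposition 2.4(3), every loss that elicits $f$ defines a local loss on $\Delta$. This proves the uniqueness claim.

**Step 6: A global loss.** Apply Appendix A.4 to the germs of local losses. We obtain a family $(\ell_p)_{p\in\Delta}$ that is a local loss near every point. It is locally constant on each convex set $\Gamma_\theta$, so it defines a loss $(\ell_\theta)$. The function $H(p)=\ell_p(p)$ is locally a minimum of affine functions, hence concave, and $\ell_p\ge H$ on all of $\Delta$.

It remains to exclude ties. The supergradients of $H$ at $p$ form the closed convex hull of the limits of gradients at nearby points of differentiability (Rockafellar, 1970, Theorem 25.6). By continuity of $u$, they are all multiples of $u(p)$. They also have the same inner product with $b(p)$, since $H$ is affine on a segment through $p$ in that direction. So $H$ is differentiable.

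Suppose that $\ell_p(q)=H(q)$ and $\gamma(p)\neq\gamma(q)$. Then $\ell_p$ supports $H$ along $[p,q]$, so $u$ is constant there. Let $x$ be the last point of this segment in $\Gamma_{\gamma(p)}$, and let $y$ lie slightly beyond it. The point
$$x'=x+\langle u(x),y-x\rangle\, b(x)$$
lies in $\Gamma_{\gamma(p)}$ and satisfies $\langle u(x),x'-y\rangle=0$. By (1), $x'$ and $y$ overrule each other, which is impossible. Thus $\ell$ elicits $\gamma$, and by Proposition 2.4(3) it elicits $f$. ∎

### A.6 Proof of Proposition 4.4

**Lemma A.3.** *Under C1–C4, $f$ is elicitable if and only if some concave $H:\Delta\to\mathbb R$ has the following two properties.*

*(i) $\int H\,d\mu_{pq}=0$ exactly when $\gamma(p)=\gamma(q)$.*

*(ii) $p\succ q$ implies $H(p)\ge H(q)$.*

*Proof.* The entropy of an eliciting loss satisfies (ii) by Proposition 2.3. It satisfies (i) because the integral vanishes exactly when the optimal report at $(p+q)/2$ is also optimal at $p$ and at $q$.

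Conversely, given $H$ and $\theta$, pick $p$ in the relative interior of $\Gamma_\theta$. By (ii), (1) and continuity, $p$ maximizes $H$ on $\{q\in\Delta:\langle u_\theta,q-p\rangle\le0\}$. So $H$ has a supergradient at $p$ that is a nonnegative multiple of $u_\theta$. Let $\ell_\theta\ge H$ be the corresponding supporting affine function.

By (i), $\ell_\theta-H$ is affine on $\Gamma_\theta$. It is nonnegative and vanishes at a relative interior point, so it vanishes on $\Gamma_\theta$. If $\ell_\theta(q)=H(q)$, then $H$ is affine on $[p,q]$, and (i) gives $q\in\Gamma_\theta$. So $\ell$ elicits $\gamma$, and Proposition 2.4(3) applies. ∎

A function $H$ as in the lemma is continuous. Its integral is nonnegative on $\mathcal G$ and negative at $-\mu_{pq}$ whenever $\gamma(p)\neq\gamma(q)$. Hence C7 is necessary.

Now assume C7. For each pair with $\gamma(p)\neq\gamma(q)$, the Hahn–Banach theorem gives a continuous function whose integral is nonnegative on $\mathcal G$ and positive at $\mu_{pq}$. Positivity persists for nearby pairs, so countably many such functions $H_j$ cover all pairs. Choose $c_j>0$ so small that $H=\sum_jc_jH_j$ converges locally uniformly. Then $H$ is continuous and midpoint concave, hence concave, and it satisfies (i) and (ii). ∎

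### A.7 Proof of Proposition 5.1

The worst-case loss of a report is continuous on $\mathcal K$ and affine under mixtures, so F1 and F2 are necessary. If $P\in L_\theta$ and $P\cup\{q\}\notin L_\theta$, then $\ell_\theta(q)>\max_P\ell_\theta$. So $\nabla\ell_\theta$ has positive inner product with every element of $E_\theta$, which gives F3.

Now assume F1–F3. The set $L^\circ_\theta=\{P:f(P)=\{\theta\}\}$ is open by F1, and it is nonempty because ties are breakable. By F2, a proper mixture of elements of $L_\theta$ and $L_\theta^\circ$ lies in $L^\circ_\theta$. In particular, $L_\theta^\circ$ is dense in $L_\theta$.

**Step 1: Normals.** The set $E_\theta$ is open, so F3 gives a unit vector $u_\theta$ with $\langle u_\theta,\cdot\rangle>0$ on $E_\theta$. Put $t_\theta(P)=\max_{p\in P}\langle u_\theta,p\rangle$. Then
$$P\in L_\theta,\quad P\subseteq Q,\quad t_\theta(Q)=t_\theta(P)\quad\Longrightarrow\quad Q\in L_\theta.\tag{11}$$
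Indeed, the points of a countable dense subset of $Q$ can be added one at a time without leaving $L_\theta$, and $L_\theta$ is closed.

Let $t(P)$ be the vector of these maxima, with one coordinate for each distinct vector $u_\theta$. The set $T=t(\mathcal K)$ is convex. It has an interior: adding to a small ball one point just outside it, in direction $u_\theta$, changes only that coordinate.

**Step 2: Walls.** Let $\theta\neq\theta'$, $P\in L_\theta$ and $Q\in L^\circ_{\theta'}$. We claim that
$$t_\theta(Q)\le t_\theta(P)\quad\text{and}\quad t_{\theta'}(P)\le t_{\theta'}(Q)\tag{12}$$
cannot both hold. If they did, (11) would give $P\cup Q\in L_\theta$. Take $R\in L_\theta^\circ$ and a small $\lambda>0$. The set $(1-\lambda)(P\cup Q)+\lambda R$ lies in $L_\theta^\circ$. It contains $(1-\lambda)Q+\lambda R\in L_{\theta'}$ and has the same value of $t_{\theta'}$. This contradicts (11).

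If $u_\theta\neq u_{\theta'}$, the pairs $\big(t_\theta(Q)-t_\theta(P),\ t_{\theta'}(P)-t_{\theta'}(Q)\big)$ thus form a convex set that misses the closed negative quadrant. Separation gives $a,b\ge0$, not both zero, and $c$ such that
$$W_{\theta\theta'}=a\,t_\theta-b\,t_{\theta'}-c$$
is nonpositive on $L_\theta$ and nonnegative on $L_{\theta'}$. If $u_\theta=u_{\theta'}$, the intervals $t_\theta(L_\theta)$ and $t_\theta(L^\circ_{\theta'})$ are disjoint, and a function $W_{\theta\theta'}=\pm(t_\theta-c)$ does the same. We take $W_{\theta'\theta}=-W_{\theta\theta'}$.

The function $W_{\theta\theta'}$ is not constant, because $T$ has an interior. Being affine under mixtures, it cannot vanish on an open subset of $\mathcal K$, so it takes both signs. It is therefore strictly negative on $L_\theta^\circ$: at a zero in this open set, a small admixture would make it positive. We deduce that
$$L_\theta=\{P:W_{\theta\theta'}(P)\le0\text{ for all }\theta'\ne\theta\}.$$
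To see the nontrivial inclusion, mix a set $P$ from the right side with an element of $L_\theta^\circ$. All inequalities become strict, so the mixture lies in no other level set. Now use F1.

Thus $f(P)$ depends only on $t(P)$, and we write $f(t)$. The cells $T_\theta=t(L_\theta)$ are convex and closed in $T$. Each meets $\operatorname{int}T$, since $L^\circ_\theta$ is open.

Suppose that $\theta$ and $\theta'$ tie at some $P$. The tie can be broken either way, so enlarging $P$ can both lower and raise $W_{\theta\theta'}$. This forces $u_\theta\ne u_{\theta'}$ and $a,b>0$. For such a pair there is a map $\psi_{\theta\theta'}\in G$, with inverse $\psi_{\theta'\theta}$, such that
$$W_{\theta\theta'}\le0\iff\psi_{\theta\theta'}(t_\theta)\le t_{\theta'}.$$

**Step 3: Consistency at ties.** Let $t\in\operatorname{int}T$, and let $1,2,3$ be distinct reports in $f(t)$. The map $\psi_{31}\circ\psi_{23}\circ\psi_{12}$ fixes $t_1$. We show that its slope $k_{31}k_{23}k_{12}$ equals one, where $k_{\theta\theta'}$ denotes the slope of $\psi_{\theta\theta'}$.

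Suppose not. Choose $x_1$ with $(k_{31}k_{23}k_{12}-1)x_1>0$. We can then choose $x_2$ and $x_3$ so that
$$x_2<k_{12}x_1,\qquad x_3<k_{23}x_2,\qquad x_1<k_{31}x_3.$$
For every other $\theta\in f(t)$, choose $x_\theta$ so large that $x_1<k_{\theta1}x_\theta$. The reports in $f(t)$ have distinct coordinates, so these numbers extend to a vector $x$. For small $\delta>0$, every report in $f(t)$ violates one of its wall inequalities at $t+\delta x$. But $\emptyset\ne f(t+\delta x)\subseteq f(t)$, because the cells are closed. This contradiction shows that the composition is the identity.

**Step 4: The loss.** For $t\in\operatorname{int}T$, let $S_t$ consist of the families $(\phi_\theta)_{\theta\in f(t)}$ in $G$ with $\phi_{\theta'}\circ\psi_{\theta\theta'}=\phi_\theta$ for all distinct $\theta,\theta'\in f(t)$. By Step 3, $S_t$ is nonempty, and $G$ acts on it simply transitively. A family continues to nearby points by restriction. Appendix A.4 gives a global choice. Each $\phi_\theta$ is locally constant on the convex set $T_\theta\cap\operatorname{int}T$, so it does not depend on $t$.

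For $t'$ near $t$ we have
$$f(t')=\operatorname*{argmin}_{\theta\in f(t)}\phi_\theta(t'_\theta).\tag{13}$$
The wall inequalities give the inclusion from left to right. Conversely, a minimizer becomes unique when its coordinate is lowered slightly, and its cell is closed.

Define $\bar H(t)=\phi_\theta(t_\theta)$ for any $\theta\in f(t)$. By (13), $\bar H$ is locally concave, hence concave on $\operatorname{int}T$, and $\phi_\theta(t_\theta)\ge\bar H(t)$ throughout. The set where equality holds is convex. By (13), it contains $T_\theta\cap\operatorname{int}T$ as a nonempty, relatively open and closed subset, so the two coincide.

The loss $\ell_\theta(p)=\phi_\theta(\langle u_\theta,p\rangle)$ therefore elicits $f$ on all $P$ with $t(P)\in\operatorname{int}T$. Finally, fix $R\in L_\theta$ with $t(R)\in\operatorname{int}T$, and let $P$ be arbitrary. All proper mixtures of $P$ and $R$ are mapped into $\operatorname{int}T$. We have $\theta\in f(P)$ exactly when $\theta$ is a value of $f$ at all these mixtures. The same is true of the minimizers of the worst-case loss. Hence $\ell$ elicits $f$ everywhere. ∎

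### A.8 Proofs of Propositions 6.1 and 6.2

*Proposition 6.1.* Lemma A.1 applies to $\gamma$, and $f(P)=\theta$ exactly when $\max_PV_\theta=0$. So $f$ satisfies Assumption 1.2 and C1–C4, with $u_\theta=v_\theta$ and $s_\theta=0$. Condition C5 then says that $v_\theta$ is constant, which is statement 3. By Proposition 3.1, statements 1 and 3 are equivalent. Clearly 1 implies 2.

Assume statement 2, and let $H$ be the entropy of a loss that elicits $F$. Let $\gamma(p)<\gamma(q)$. By Proposition 2.3, every maximizer $p^*$ of $H$ on $[p,q]$ satisfies
$$\gamma(p^*)=\psi(F(\{p^*\}))=\psi(F(\{p,q\}))=\gamma(q).$$
So $p^*=q$, and $H(p)<H(q)$. Every point is a limit of points with larger $\gamma$, so continuity implies that $H$ is constant on each $\Gamma_\theta$. The concave function $-e^{-H}$ therefore satisfies (i) and (ii) of Lemma A.3, and $f$ is elicitable. ∎

*Proposition 6.2.* By Proposition 2.3, $a=F(\{p\})$ for some $p$, and $\psi(a)=\gamma(p)$. If $\ell'_a(q)\le\ell'_a(p)$, then $F(\{p,q\})=a$, so $q$ does not move $p$ under $f$. Since $\ell_{\psi(a)}$ is not constant, $u_{\psi(a)}\ne0$. Statement $(*)$ of Appendix A.2 now shows that $\nabla\ell'_a$ is a positive multiple of $u_{\psi(a)}$, and hence of $\nabla\ell_{\psi(a)}$. ∎
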